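# A Central Limit Theorem for Online Estimators of Saddle Points without Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that an online first-order method can reproduce the asymptotic behavior of the exact empirical saddle point for every convex-concave problem with mean-square Lipschitz gradients and a unique solution. No strong convexity, Jacobian, error bound or strict complementarity is assumed. Like the Stochastic Extra-Gradient (SEG) method, the algorithm evaluates each sample twice and stores a few vectors. Under martingale-difference noise, the residual of its last iterate equals the sample mean of the noise at the solution, up to $o_P(n^{-1/2})$. This gives a Central Limit Theorem (CLT) with optimal covariance at every nonsingular saddle point, bilinear games included, and the offline non-Gaussian limits at degenerate ones. Under state(decision)-dependent Markov noise we find a sharp threshold. If the mean field is smooth of order $s$ and flat of order $p$ at the equilibrium, the CLT for the residual is attainable when $s>p$, and no algorithm can guarantee it when $s\le p$.

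## 1 Introduction

A basic question about an online estimator is whether it is as accurate as the estimator that keeps all the data. For minimization with a positive definite Hessian, iterate averaging shows that it can be (Ruppert, 1988; Polyak and Juditsky, 1992).

Roy and Ma (2023) carried this theory to the Saddle Point Problem (SPP)
$$\min_{\theta\in\Theta}\max_{\mu\in\mathcal M}\ \mathbb E[F(\theta,\mu,w)].$$
In the unconstrained case they proved a CLT for averaged SEG, under both martingale-difference and state-dependent Markov noise. Their reason for choosing SEG is that gradient descent-ascent can fail on merely convex-concave objectives. Their theorems, however, require strong convexity and strong concavity near the solution. This excludes bilinear games, Lagrangians and flat equilibria, and Section 3 shows that the requirement cannot be dropped for their estimator. We therefore ask:

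> Without any curvature at the saddle point, can an online algorithm still attain the limit distribution of the offline estimator? Does the answer change when the data react to the decisions?

Without curvature there is no common rate or limit law, so the question needs a formulation. Put $z=(\theta,\mu)$, $H(z,w)=(\nabla_\theta F,-\nabla_\mu F)$ and $H(z)=\mathbb E[H(z,w)]$. With $B$ the normal cone of the closed convex set $\Theta\times\mathcal M$, the saddle point $z^*$ solves
$$0\in T(z):=H(z)+B(z).\tag{1}$$
Let $\bar\xi_n=\frac1n\sum_{k\le n}\big(H(z^*)-H(z^*,w_k)\big)$. For i.i.d. data and Lipschitz gradients, a consistent empirical saddle point $\tilde z_n$ satisfies
$$T(\tilde z_n)\ni\bar\xi_n+o_P(n^{-1/2}).\tag{2}$$
Its limit laws, Gaussian or not, come from inverting $T$ in (2) (King and Rockafellar, 1993). We construct an online estimator that satisfies (2) itself.

**Novelties** In Section 5 we pull the iterate toward its running average with a force of size about $\sqrt{\text{distance}/n}$. Once the iterates converge, at any rate, this force is $o(n^{-1/2})$ and causes no bias. Its slope is much larger than $n^{-1/2}$, so it supplies the curvature that the problem lacks. A linear penalty would have to be tuned to the unknown rate to have both properties. The proof never linearizes $T$.

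In Section 6, evaluating one sample at two points no longer measures a difference of the mean field, because the law of the sample moves with the decision. We recover such differences by interpolating between distant decisions, and we prove that the smoothness this requires is necessary.

Our **main contributions** are:

1. Under martingale-difference noise, the last iterate of a single-loop, horizon-free algorithm satisfies (2) whenever the solution is unique (Theorem 5.2). It is asymptotically equivalent to the empirical saddle point (Theorem 5.3).
2. Under state-dependent Markov noise, the corresponding CLT is attainable on the class with smoothness $s$ and flatness $p$ if and only if $s>p$ (Theorems 6.1 and 6.2).

## 2 Related Work

**Convergence in expectation** Residual bounds of order $n^{-1/2}$ up to logarithms were obtained by recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024) and are now known with constraints (Alacaoglu, 2026). Cai et al. (2022) combined anchoring with variance reduction. The closest algorithm to ours is VRAF of Lee and Kim (2026). It uses a linear pull toward the initial point and has mean squared residual at most $35(L^2D^2+\sigma^2)/(n+2)$, where $L$ is the Lipschitz constant, $D$ the initial distance and $\sigma^2$ a variance bound. Algorithm 1 has the same skeleton and a different anchor. These results bound the size of the residual. We identify its leading term, which involves neither $L$ nor $D$.

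**Inference for SPP** Online methods that match the offline estimator are known under strong convexity (Frostig et al., 2015; Li et al., 2022; Jiang and Pananjady, 2026). They are also known with constraints when the solution depends smoothly on perturbations (Duchi and Ruan, 2021; Davis et al., 2024). CLTs for decision-dependent data assume a Hurwitz Jacobian or strong monotonicity (Liang, 2010; Fort, 2015; Roy and Ma, 2023; Cutler et al., 2024). For bilinear games, Zhuang et al. (2026) prove a last-iterate CLT for two-stepsize SEG at a rate slower than $\sqrt n$. Yu et al. (2025) obtain rates for flat roots. We know of no earlier online estimator shown to satisfy (2) under uniqueness alone.

**Other relevant literature** The gradient estimator in Algorithm 1 is that of Cutkosky and Orabona (2019), with the $1/n$ weight of Li et al. (2022). A quadratic penalty toward the running average appears as a heuristic in Salimans et al. (2016). High-order finite differences in stochastic approximation go back to Fabian (1967). Our lower bound is a multiscale form of the noisy binary search argument used by Foster et al. (2019).

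## 3 Motivating Examples

**A bilinear game.** Run SEG on $\theta\mu$ with additive Gaussian noise and the steps $\eta_k=\eta k^{-a}$, $1/2<a<1$, of Roy and Ma. The means $\zeta_k=\mathbb E[\theta_k+i\mu_k]$ satisfy $\zeta_k=(1+i\eta_k-\eta_k^2)\zeta_{k-1}$. If $\zeta_0\ne0$, then $|\zeta_k|$ has a positive limit, and two summations by parts give $\sum_{k\le n}\zeta_k=\zeta_n/(i\eta_n)+o(n^a)$. The averaged iterate therefore has bias of order $n^{a-1}\gg n^{-1/2}$. Algorithm 1 attains the optimal covariance on this problem.

**Competitive pricing.** Consider a one-zone version of the charging market in Roy and Ma (2023), with a quartic cost for leaving the baseline price. For $\theta,\mu\in[-1,1]$ and centered demands $w=(w^A,w^B)$, let
$$F=\tfrac14(\theta^4-\mu^4)-\theta w^A+\mu w^B,\qquad w_{k+1}=\tfrac12\big(w_k+(\mu_k-\theta_k,\ \theta_k-\mu_k)+N(0,I_2)\big).$$
The stationary mean field is $H(z)=(\theta^3+\theta-\mu,\ \mu^3+\mu-\theta)$. Its Jacobian at $z^*=0$ is singular, since raising both prices does not change demand. Theorem 6.1 applies with $p=3$ and $s=4$ and gives $\sqrt nH(\hat z_n)\overset d\to Y\sim N(0,I_2)$. Subtracting and adding the two coordinates,
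$$\big(\sqrt n(\hat\theta_n-\hat\mu_n),\ n^{1/6}\hat\theta_n\big)\overset d\to\Big(\tfrac{Y_1-Y_2}2,\ \big(\tfrac{Y_1+Y_2}2\big)^{1/3}\Big).$$

## 4 Assumptions and Notations

We treat (1) as a general monotone inclusion in $\mathbb R^d$. Let $|\cdot|$ be the Euclidean norm and $\xi(z,w)=H(z)-H(z,w)$. The resolvent $J_{\eta B}=(I+\eta B)^{-1}$ is the projection when $B$ is a normal cone. Constants $C$ do not depend on $n$, and $x\lesssim y$ means $x\le Cy$. The sensitivity of the solution is measured by
$$\rho(r)=\sup\{|z-z^*|:\ v\in T(z),\ |v|\le r\}.$$

**Assumption 4.1.** $H:\mathbb R^d\to\mathbb R^d$ is continuous and monotone, $B$ is maximal monotone, and $T=H+B$ has exactly one zero $z^*$.

**Assumption 4.2.** The data are adapted to a filtration $(\mathcal F_n)$. For all square-integrable $\mathcal F_{n-1}$-measurable $z,z'$,
$$\mathbb E[\xi(z,w_n)\mid\mathcal F_{n-1}]=0,\qquad\mathbb E[|H(z,w_n)-H(z',w_n)|^2\mid\mathcal F_{n-1}]\le L^2|z-z'|^2.$$
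Moreover, $\mathbb E[|\xi(z^*,w_n)|^2\mid\mathcal F_{n-1}]\le\sigma^2$.

**Assumption 4.3.** With $\xi_k=\xi(z^*,w_k)$, there is a fixed matrix $\Sigma$ such that, for every $\varepsilon>0$,
$$\frac1n\sum_{k\le n}\mathbb E[\xi_k\xi_k^\top\mid\mathcal F_{k-1}]\overset P\to\Sigma,\qquad\frac1n\sum_{k\le n}\mathbb E\big[|\xi_k|^2\mathbf 1\{|\xi_k|>\varepsilon\sqrt n\}\mid\mathcal F_{k-1}\big]\overset P\to0.$$

**Remark 1.** Only the mean field has to be monotone. The domain and the noise variance may both be unbounded. For i.i.d. data, Assumption 4.3 follows from Assumption 4.2.

We use the following standard facts (Bauschke and Combettes, 2017). The operator $T$ is maximal monotone, the closure of its domain is convex, and it is surjective if its domain is bounded. Resolvents are firmly nonexpansive.

## 5 Martingale-difference Noise

For a constant $\lambda>0$, define the anchoring force
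$$A_n(x)=\frac{\lambda x}{\sqrt n}+\frac{x}{\sqrt{1+n|x|}}.$$

> **Algorithm 1: Square-Root Anchored Gradient Method**
>
> **Input:** $L$, $\lambda$, $z_0=z_1\in\mathbb R^d$, $g_0=0$.
>
> **For** $n=1,2,\dots$, with $\eta_n=1/(L\sqrt n)$ and $\bar z_n=\frac1n\sum_{k=1}^nz_k$:
> $$g_n=H(z_n,w_n)+\big(1-\tfrac1n\big)\big(g_{n-1}-H(z_{n-1},w_n)\big),$$
> $$z_{n+1}=J_{\eta_nB}\Big(z_n-\eta_n\big[g_n+L\,A_n(z_n-\bar z_n)\big]\Big).$$
>
> **Output** after $n$ samples: $z_{n+1}$.

Let $b_{n+1}\in B(z_{n+1})$ be the element selected by the resolvent, and let $v_{n+1}=H(z_{n+1})+b_{n+1}\in T(z_{n+1})$ be the residual.

**Theorem 5.1.** *There is an absolute constant $\lambda_*$ such that, under Assumptions 4.1 and 4.2, Algorithm 1 with $\lambda\ge\lambda_*$ satisfies $z_n\to z^*$ almost surely.*

We fix such a $\lambda$ from now on.

**Theorem 5.2.** *Under Assumptions 4.1 and 4.2,*
$$v_{n+1}=\bar\xi_n+o_P(n^{-1/2}).$$
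*If Assumption 4.3 also holds, then $\sqrt n\,v_{n+1}\overset d\to Y\sim N(0,\Sigma)$.*

**Corollary 5.1.** *Let Assumptions 4.1–4.3 hold. Suppose that $z-z^*=\Phi(v)+o(|v|)$ for $v\in T(z)$ as $v\to0$, where $\Phi$ is continuous and positively homogeneous. Then $\sqrt n(z_{n+1}-z^*)\overset d\to\Phi(Y)$. In particular, if $B$ vanishes near $z^*$ and $H$ has an invertible derivative $Q^*$ at $z^*$, then*
$$\sqrt n(z_{n+1}-z^*)\overset d\to N\big(0,\ Q^{*-1}\Sigma\,Q^{*-\top}\big).$$

For i.i.d. data and a smooth solution map, this covariance is locally asymptotically minimax (Davis et al., 2024). Nonlinear maps $\Phi$ arise when strict complementarity fails. Singular problems give other rates, as in Section 3.

The next result compares the online and offline estimators even when neither has a limit law. With probability tending to one, both lie within $\rho(2|\bar\xi_n|)$ of $z^*$. Their distance from each other is negligible on that scale.

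**Theorem 5.3.** *Let Assumptions 4.1 and 4.2 hold with i.i.d. data and $\Sigma\succ0$. Suppose that $H(\cdot,w)$ has a square-integrable Lipschitz constant. Let $\tilde z_n\overset P\to z^*$ solve $0\in\frac1n\sum_{k\le n}H(z,w_k)+B(z)$ with probability tending to one. Then, for every $\varepsilon>0$,*
$$\mathbb P\big(|z_{n+1}-\tilde z_n|>\varepsilon\,\rho(2|\bar\xi_n|)\big)\to0.$$

The proofs are in Appendix A.

**Proof sketch** We track the rescaled step $U_n=n|z_{n+1}-z_n|$. Monotonicity gives
$$\mathbb E[U_{n+1}^2\mid\mathcal F_n]\le\Big(1-\frac{\lambda+\kappa_n-11}n\Big)U_n^2+\frac{\text{forcing}}n,$$
where $\kappa_n/\sqrt n$ is of the order of the slope of the nonlinear part of $A_n$. The term $\lambda$ is enough to prove $v_n\to0$, and uniqueness then gives $z_n\to z^*$. Convergence forces $\kappa_n\to\infty$, and hence $U_n\to0$ in probability. Small $U_n$ means that the iterate nearly solves the estimated equation. It also means that moving $g_n$ along the iterates adds negligible noise.

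## 6 State Dependent Markov Noise

The learner now deploys a decision $x_k$ based on the past and receives $w_{k+1}\sim P_{x_k}(w_k,\cdot)$, starting from a fixed $w_0$. Let $\pi_z$ be the invariant law of $P_z$. As in the analysis of Roy and Ma, the mean field is $H(z)=\int H(z,w)\,\pi_z(dw)$. The target is the equilibrium defined by (1), and Assumption 4.1 refers to this $H$.

**Assumption 6.1.** The domain of $B$ is bounded, and $H$ is Lipschitz on $\mathcal K=\{z:\operatorname{dist}(z,\operatorname{dom}B)\le1\}$. There are a finite function $V\ge1$ and constants $\alpha>2$, $\vartheta<1$ such that, for all $z\in\mathcal K$, $w$ and $k\ge0$,
$$|H(z,w)|\le CV(w),\qquad\pi_zV^\alpha\le C,\qquad\sup_{|f|\le V^\alpha}|P_z^kf(w)-\pi_zf|\le C\vartheta^kV^\alpha(w).$$
The long-run covariance $\Sigma_\infty(z)=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(H(z,w_0),H(z,w_k)\big)$ of the stationary $P_z$-chain is continuous at $z^*$.

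**Assumption 6.2** (smoothness $s\ge1$, flatness $p\ge1$)**.** There is a polynomial map $\Pi$ of degree less than $s$ such that
$$|H(z)-\Pi(z)|\le C|z-z^*|^s\quad(z\in\mathcal K),\qquad\rho(r)\le Cr^{1/p}\quad(r>0).$$

**Remark 2.** Drift and minorization conditions, such as those of Roy and Ma, are the usual way to verify the mixing bound. Their local assumption gives $s=2$ and $p=1$. So does any invertible Jacobian with a quadratic remainder at an interior solution, Hurwitz or not. Unlike their truncation scheme, we need a known bounded region containing $z^*$.

Our method uses a recursive regularization subroutine in the style of Allen-Zhu (2018) and Chen and Luo (2024).

> **Algorithm 2: Solve$(\hat G,a,M,m)$**
>
> **Input:** a noisy oracle $\hat G$, a point $a_0=a\in\operatorname{dom}B$, a number $M>0$, an integer $m$.
>
> Put $\lambda_j=2^jM\log m/\sqrt m$ and $\gamma_j=\log m/(m\lambda_j)$. Let $J$ be the first index with $\lambda_J\ge M$.
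>
> **For** $j=0,\dots,J$: start from $y=a_j$, repeat $m$ times
> $$y\leftarrow J_{\gamma_jB}\Big(y-\gamma_j\Big[\hat G(y)+\sum_{i=0}^j\lambda_i(y-a_i)\Big]\Big),$$
> and set $a_{j+1}=y$.
>
> **Output:** $J_{B/M}(a_{J+1}-\bar g/M)$, where $\bar g$ is the average of $m$ calls to $\hat G(a_{J+1})$.

> **Algorithm 3: Probing Method**
>
> **Input:** $n$, $s>1$, $z_0\in\operatorname{dom}B$.
>
> Put $q=\lceil s\rceil-1$, $h=n^{-1/(2s)}$, $m=\lfloor n/\log^4n\rfloor$ and $b=\lceil\log^2n\rceil$. Let $\ell_0,\dots,\ell_q$ be the Lagrange basis for the nodes $0,1/q,\dots,1$. The oracle $\mathrm{Read}(x)$ deploys $x$ for $b$ steps and returns $H(x,w)$ at the last sample.
>
> 1. Compute $a=\mathrm{Solve}(\mathrm{Read},z_0,\log n,m)$.
> 2. Deploy $a$ for $n'=n-2(J+2)m(q+1)b$ steps, and let $g$ be the average of $H(a,w_k)$ over them.
> 3. Set $\mathrm{Probe}(a)=g$. For $t=|z-a|>0$ and $t'=\max(t,h)$, set
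> $$\mathrm{Probe}(z)=g+\sum_{j=0}^q\big[\ell_j(t/t')-\ell_j(0)\big]\,\mathrm{Read}\Big(a+\frac{jt'}{qt}(z-a)\Big).$$
>
> **Output:** $\hat z_n=\mathrm{Solve}(\mathrm{Probe},a,h^{-1}\log n,m)$.

The method is defined for large $n$. It uses one trajectory of at most $n$ samples and $O(d)$ memory. It needs neither $p$ nor the constants in the assumptions.

**Theorem 6.1.** *Let Assumptions 4.1, 6.1 and 6.2 hold with $s>p$. Then there are $v_n\in T(\hat z_n)$ such that*
$$\sqrt n\,v_n\overset d\to N\big(0,\Sigma_\infty(z^*)\big).$$
*The conclusions of Corollary 5.1 hold for $\hat z_n$, with $\Sigma_\infty(z^*)$ in place of $\Sigma$.*

The converse allows randomization and arbitrary memory and computation.

**Theorem 6.2.** *Let $1\le s\le p$ and $K\ge1$. For each $n$, let $\hat z_n$ be the output of any algorithm that uses $n$ samples. There is a single problem in $\mathbb R^2$ satisfying Assumptions 4.1, 6.1 and 6.2, with $\Sigma_\infty\equiv I_2$, on which*
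$$\limsup_{n\to\infty}\ \mathbb P\big(|\hat z_n-z^*|>K\rho(K/\sqrt n)\big)\ge\tfrac12.$$
*If $s<p$, the statement holds with $K$ replaced by $c\sqrt{\log n}$ for some $c>0$.*

On the displayed event, every $v_n\in T(\hat z_n)$ has $\sqrt n|v_n|>K$. Since $\mathbb P(|N(0,I_2)|\ge2)=e^{-2}<1/2$, taking $K=2$ rules out the conclusion of Theorem 6.1. For $s<p$, even tightness of $\sqrt n\,v_n$ fails. The proofs are in Appendix B.

**Proof sketch** Step 2 uses almost all the data to estimate $H(a)$. Step 3 must estimate $H(z)-H(a)$ for $|z-a|\approx n^{-1/(2p)}$. Interpolating over a baseline of length $h$ multiplies both the statistical error $n^{-1/2}$ and the approximation error $h^s=n^{-1/2}$ by $|z-a|/h$. This factor vanishes when $s>p$. When $s\le p$, the root can be hidden at any of many places in a region where $H$ is almost constant.

## 7 Conclusion and Discussion

With martingale-difference noise and Lipschitz gradients, uniqueness of the saddle point is enough for an online estimator to match the offline one. With decision-dependent data, the mean field must also be smoother than it is flat.

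The results are asymptotic, and we have not optimized $\lambda_*$ or the logarithmic factors. In degenerate problems we claim the offline limit law, not minimax optimality. Finite-sample versions and a single-loop method for Theorem 6.1 remain open.

## References

- Alacaoglu, A. (2026). How to make the gradient mapping small for constrained stochastic min-max problems and beyond. arXiv:2609.08380.
- Alberti, G. and Ambrosio, L. (1999). A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.*
- Allen-Zhu, Z. (2018). How to make the gradients small stochastically. *NeurIPS*.
- Bauschke, H. and Combettes, P. (2017). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer.
- Cai, X., Song, C., Guzmán, C. and Diakonikolas, J. (2022). Stochastic Halpern iteration with variance reduction for stochastic monotone inclusions. *NeurIPS*.
- Chen, L. and Luo, L. (2024). Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*.
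- Cutkosky, A. and Orabona, F. (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- Cutler, J., Díaz, M. and Drusvyatskiy, D. (2024). Stochastic approximation with decision-dependent distributions: asymptotic normality and optimality. *JMLR*.
- Davis, D., Drusvyatskiy, D. and Jiang, L. (2024). Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.*
- Duchi, J. and Ruan, F. (2021). Asymptotic optimality in stochastic optimization. *Ann. Statist.*
- Fabian, V. (1967). Stochastic approximation of minima with improved asymptotic speed. *Ann. Math. Statist.*
- Fort, G. (2015). Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM Probab. Stat.*
- Foster, D., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K. and Woodworth, B. (2019). The complexity of making the gradient small in stochastic convex optimization. *COLT*.
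- Frostig, R., Ge, R., Kakade, S. and Sidford, A. (2015). Competing with the empirical risk minimizer in a single pass. *COLT*.
- Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Jiang, L. and Pananjady, A. (2026). Instance-optimal stochastic convex optimization. arXiv:2603.25657.
- King, A. and Rockafellar, R. T. (1993). Asymptotic theory for solutions in statistical estimation and stochastic programming. *Math. Oper. Res.*
- Lee, S. and Kim, D. (2026). Accelerated algorithms for stochastic monotone inclusions with fixed queries. arXiv:2609.35631.
- Li, C. J., Mou, W., Wainwright, M. and Jordan, M. (2022). ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*.
- Liang, F. (2010). Trajectory averaging for stochastic approximation MCMC algorithms. *Ann. Statist.*
- Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*
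- Roy, A. and Ma, Y.-A. (2023). A central limit theorem for algorithmic estimator of saddle point. arXiv:2306.06305.
- Ruppert, D. (1988). Efficient estimations from a slowly convergent Robbins–Monro process. Technical report, Cornell University.
- Salimans, T., Goodfellow, I., Zaremba, W., Cheung, V., Radford, A. and Chen, X. (2016). Improved techniques for training GANs. *NeurIPS*.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Yu, Y., Banerjee, M. and Ritov, Y. (2025). The root finding problem revisited: beyond the Robbins–Monro procedure. arXiv:2508.17591.
- Zhuang, X., Han, Y. and Yin, J. (2026). Last-iterate central limit theorems for stochastic extragradient with variable stepsize scaling in bilinear saddle-point optimization. arXiv:2612.18494.

## A Proofs for Section 5

Translate so that $z^*=0$. Dividing $H(\cdot,w)$ and $B$ by $L$, we may take $L=1$. Write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$ and assume $\lambda\ge22$. By Assumption 4.2, $H$ is 1-Lipschitz and $\xi(\cdot,w_n)$ is 1-Lipschitz in conditional mean square. All iterates are square integrable, by induction.

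### A.1 Proof of Theorem 5.1

**Lemma A.1.** *Under Assumption 4.1, $\rho(r)\to0$ as $r\to0$.*

*Proof.* Otherwise there are $v_k\in T(x_k)$ with $v_k\to0$ and $|x_k|\ge\delta>0$. Put $t_k=\delta/|x_k|\in(0,1]$, and pass to a subsequence with $t_kx_k\to x$, so that $|x|=\delta$. For any $u\in T(y)$, monotonicity gives $\langle u,y\rangle\ge0$ and $\langle u-v_k,y-x_k\rangle\ge0$. A convex combination of these yields
$$\langle u,y-t_kx_k\rangle\ge\langle v_k,t_ky-t_kx_k\rangle\to0.$$
Hence $\langle u,y-x\rangle\ge0$ on the whole graph of $T$. By maximality $0\in T(x)$, which contradicts uniqueness. ∎

Define
$$x_n=z_n-\bar z_n,\qquad y_n=z_{n+1}-\bar z_n,\qquad e_n=H(z_n)-g_n,$$
$$u_n=g_n+A_n(x_n)+b_{n+1},\qquad r_n=v_{n+1}+A_n(y_n)-e_n.$$
Then $z_{n+1}-z_n=y_n-x_n=-u_n/\sqrt n$. Also put
$$U_n=\sqrt n|u_n|,\qquad X_n=\sqrt n|e_n|,\qquad Z_n=|\bar z_n|,\qquad\kappa_n=\big(\tfrac1n+\max(|x_n|,|y_n|)\big)^{-1/2},$$
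$$M_n=\sigma+|z_{n+1}|+U_n,\qquad D_n=X_n+\tfrac32\big(\lambda|y_n|+|y_n|^{1/2}\big).$$
All of these are $\mathcal F_n$-measurable. The recursion for $g_n$ gives
$$(n+1)e_{n+1}=ne_n+m_{n+1},\qquad m_{n+1}=\xi(z_{n+1},w_{n+1})+n\big(\xi(z_{n+1},w_{n+1})-\xi(z_n,w_{n+1})\big).\tag{3}$$
By Assumption 4.2,
$$\mathbb E_nm_{n+1}=0,\qquad\mathbb E_n|m_{n+1}-\xi(0,w_{n+1})|^2\le(|z_{n+1}|+U_n)^2,\qquad\mathbb E_n|m_{n+1}|^2\le M_n^2.\tag{4}$$

**Lemma A.2.** *For $n\ge\lambda^2$ we have $|r_n|\le|u_n|$, and*
$$\mathbb E_nU_{n+1}^2\le\Big(1-\frac{\lambda+\kappa_n-11}n\Big)U_n^2+\frac{2D_n^2/\lambda+M_n^2}n,\tag{5}$$
$$\mathbb E_nX_{n+1}^2\le\frac{nX_n^2+M_n^2}{n+1},\tag{6}$$
$$|z_{n+1}|\le Z_n+(U_n+X_n)/\lambda.\tag{7}$$

*Proof.* The map $x\mapsto x/\sqrt{1+n|x|}$ is continuously differentiable with a symmetric Jacobian. Its tangential eigenvalue is $(1+n|x|)^{-1/2}$, and its radial eigenvalue lies between one half of this number and the number itself. Thus $G=H+A_n(\cdot-\bar z_n)$ is 3-Lipschitz. It is also $(\lambda+\kappa_n/2)/\sqrt n$-strongly monotone on the segment $[z_n,z_{n+1}]$. Since $r_n=u_n+G(z_{n+1})-G(z_n)$, expanding the square gives
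$$|r_n|^2\le\Big(1-\frac{2\lambda+\kappa_n-9}n\Big)|u_n|^2\le|u_n|^2.\tag{8}$$

Monotonicity of $B$ gives $\langle b_{n+2}-b_{n+1},u_{n+1}\rangle\le0$. Together with (3), this implies
$$|u_{n+1}|\le|u_{n+1}-b_{n+2}+b_{n+1}|=\Big|r_n+\frac{e_n-m_{n+1}}{n+1}+A_{n+1}(x_{n+1})-A_n(y_n)\Big|.$$
Because $(n+1)x_{n+1}=ny_n$, the two terms of $A_{n+1}(x_{n+1})$ are those of $A_n(y_n)$ multiplied by $(\frac n{n+1})^{3/2}$ and $\frac n{n+1}$. Hence
$$|A_{n+1}(x_{n+1})-A_n(y_n)|\le\frac{3|A_n(y_n)|}{2(n+1)},\qquad\text{while}\qquad\sqrt n|A_n(y_n)|\le\lambda|y_n|+|y_n|^{1/2}.\tag{9}$$
By (4) and Young's inequality,
$$\mathbb E_n|u_{n+1}|^2\le\Big(1+\frac\lambda n\Big)|r_n|^2+\Big(1+\frac n\lambda\Big)\frac{D_n^2}{n(n+1)^2}+\frac{M_n^2}{(n+1)^2}.$$
Multiply by $n+1$ and use (8), $n\ge\lambda$ and $(1+\frac1n)(1+\frac\lambda n)\le1+\frac{\lambda+2}n$. This proves (5). Inequality (6) follows from (3) and (4).

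Finally, $A_n(y_n)=\gamma y_n$ for a scalar $\gamma\ge\lambda/\sqrt n$, and $\langle v_{n+1},z_{n+1}\rangle\ge0$. Therefore
$$\gamma\langle z_{n+1}-\bar z_n,z_{n+1}\rangle\le\langle r_n+e_n,z_{n+1}\rangle,$$
and (7) follows by Cauchy–Schwarz. ∎

*Proof of Theorem 5.1.* In this proof $c$ denotes absolute constants, independent of $\lambda$, and $n\ge\lambda^2$. Let
$$W_n=Z_n^2+\lambda^{-3/2}U_n^2+\lambda^{-1}X_n^2,\qquad S_n=(U_n+X_n)/\lambda\le2\lambda^{-1/4}\sqrt{W_n}.$$
By (7), $Z_{n+1}\le Z_n+S_n/(n+1)$ and $|y_n|\le2Z_n+S_n$. It also follows that
$$M_n^2\le c(\sigma^2+Z_n^2+U_n^2+X_n^2/\lambda^2),\qquad D_n\le c(1+X_n+U_n+\lambda Z_n).$$
Using (5), (6) and $\lambda-11\ge\lambda/2$, we obtain
$$\begin{aligned}
n(Z_{n+1}^2-Z_n^2)&\le8\lambda^{-1/4}W_n,\\
n\lambda^{-3/2}(\mathbb E_nU_{n+1}^2-U_n^2)&\le-\tfrac12\lambda^{-1/2}U_n^2+c\lambda^{-3/2}U_n^2+c\lambda^{-1/2}W_n+C,\\
n\lambda^{-1}(\mathbb E_nX_{n+1}^2-X_n^2)&\le c\lambda^{-1}U_n^2+c\lambda^{-1}W_n+C.
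\end{aligned}$$
Add these inequalities. For $\lambda$ above an absolute constant $\lambda_*\ge22$, the coefficient of $U_n^2$ is negative and that of $W_n$ is at most $1/2$. Thus
$$\mathbb E_nW_{n+1}\le\Big(1+\frac1{2n}\Big)W_n+\frac Cn.$$
Since $1+\frac1{2n}\le(1+\frac1n)^{3/4}$, the process $n^{-3/4}W_n+C\sum_{k\ge n}k^{-7/4}$ is a nonnegative supermartingale. Hence $W_n=O(n^{3/4})$ almost surely.

By the definition of $r_n$, (8) and (9), we have $\sqrt n|v_{n+1}|\lesssim1+\sqrt{W_n}$. So $v_{n+1}\to0$ almost surely, and Lemma A.1 gives $z_n\to0$. ∎

### A.2 Proof of Theorem 5.2 and Corollary 5.1

We use an elementary fact. If $k>0$ and $t_{n+1}\le(1-k/n)t_n+C/n$ for all large $n$, then $\limsup t_n\le C/k$. To see this, subtract $C/k$ and iterate.

Fix $\delta\in(0,1)$ and an integer $N\ge\max(\lambda^2,1/\delta)$. Define the stopping time
$$\tau=\inf\{n\ge N:\max(|z_n|,|z_{n+1}|,|\bar z_n|)>\delta\}.$$
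By Theorem 5.1, $\mathbb P(\tau<\infty)\to0$ as $N\to\infty$. Below, $C$ does not depend on $\delta$ or $N$.

For $n\ge N$, on $\{\tau>n\}$ we have
$$\kappa_n\ge(3\delta)^{-1/2},\qquad2D_n^2/\lambda\le X_n^2/4+C,\qquad M_n^2\le2U_n^2+C.$$
Set $\bar U_n=\mathbb E[U_n^2;\tau>n]$ and $\bar X_n=\mathbb E[X_n^2;\tau>n]$. Since $\{\tau>n+1\}\subset\{\tau>n\}\in\mathcal F_n$, inequalities (5) and (6) give
$$\bar U_{n+1}\le\Big(1-\frac{9+(3\delta)^{-1/2}}n\Big)\bar U_n+\frac{\bar X_n/4+C}n,\qquad\bar X_{n+1}\le\Big(1-\frac1{2n}\Big)\bar X_n+\frac{2\bar U_n+C}n.$$
Their sum satisfies the elementary recursion with $k=1/4$, so $\limsup(\bar U_n+\bar X_n)\le C$. Substituting this in the first inequality yields
$$\limsup_n\bar U_n\le C\sqrt\delta.\tag{10}$$

Consider the martingale $R_n=\sum_{k=N}^{n-1}\mathbf 1\{\tau>k\}\big(m_{k+1}-\xi(0,w_{k+1})\big)$. By (4), $\mathbb E|R_n|^2\le2\sum_{k=N}^{n-1}(\delta^2+\bar U_k)$. Hence $\limsup_n\mathbb E|R_n|^2/n\le C\sqrt\delta$.

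On $\{\tau=\infty\}$, equation (3) gives $n(e_n-\bar\xi_n)=N(e_N-\bar\xi_N)+R_n$. Since $v_{n+1}=r_n-A_n(y_n)+e_n$, on this event
$$\sqrt n|v_{n+1}-\bar\xi_n|\le U_n+2\lambda\delta+\sqrt{2\delta}+\frac{|R_n|+N|e_N-\bar\xi_N|}{\sqrt n}.$$
Given $\varepsilon>0$, take $\delta$ so small that $2\lambda\delta+\sqrt{2\delta}<\varepsilon/4$. Chebyshev's inequality and (10) give
$$\limsup_n\mathbb P\big(\sqrt n|v_{n+1}-\bar\xi_n|>\varepsilon\big)\le\mathbb P(\tau<\infty)+C\sqrt\delta/\varepsilon^2.$$
Letting $N\to\infty$ and then $\delta\to0$ proves the expansion.

The martingale CLT states that a martingale-difference array has an asymptotically $N(0,\Sigma)$ sum if its summed conditional covariances converge in probability to a constant $\Sigma$ and the conditional Lindeberg condition holds (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). Under Assumption 4.3 it gives $\sqrt n\,\bar\xi_n\overset d\to N(0,\Sigma)$. This proves Theorem 5.2.

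For the corollary, $\sqrt n\,z_{n+1}=\Phi(\sqrt n\,v_{n+1})+o_P(1)$, and the continuous mapping theorem applies. In the differentiable case, $v\to0$ forces $z\to0$ by Lemma A.1. Then $v=Q^*z+o(|z|)$, so the hypothesis holds with $\Phi(v)=Q^{*-1}v$. ∎

### A.3 Proof of Theorem 5.3

With probability tending to one, $\tilde v_n=\frac1n\sum_{k\le n}\xi(\tilde z_n,w_k)$ belongs to $T(\tilde z_n)$. A class of functions indexed by a bounded Euclidean set, with a square-integrable Lipschitz constant, has an asymptotically equicontinuous empirical process (van der Vaart, 1998, Example 19.7 and Lemma 19.24). Hence $\tilde v_n=\bar\xi_n+o_P(n^{-1/2})$, which is (2).

Let $Y_n=\sqrt n\,\bar\xi_n$. Choose $\delta_n\to0$ so that, with probability tending to one, $\tilde v_n\in T(\tilde z_n)$ and both $\sqrt n\,v_{n+1}$ and $\sqrt n\,\tilde v_n$ lie within $\delta_n$ of $Y_n$. For $K>0$ put $\rho_n=\rho(K/\sqrt n)$, and let $\mathcal E_n$ be the intersection of that event with
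$$\{K/2\le|Y_n|\le3K/4,\quad|z_{n+1}-\tilde z_n|>\varepsilon\rho_n\}.$$
Finitely many such annuli carry all but an arbitrarily small part of the Gaussian mass, and $\rho$ is nondecreasing. It therefore suffices to prove $\mathbb P(\mathcal E_n)\to0$ for each $K$.

Suppose that $\mathbb P(\mathcal E_n)\ge c>0$ along a subsequence. For large $n$, $\rho_n<\infty$ by Lemma A.1. On $\mathcal E_n$ both estimators have norm at most $\rho_n$, so $\rho_n>0$. The sets
$$\Gamma_n=\{(\sqrt n\,v,\ z/\rho_n):\ v\in T(z),\ |v|\le K/\sqrt n\}$$
are nonempty, compact, monotone and uniformly bounded. Along a further subsequence they converge in Hausdorff distance to a compact monotone set $\Gamma$. We may also assume that the conditional law of $(Y_n,z_{n+1}/\rho_n,\tilde z_n/\rho_n)$ given $\mathcal E_n$ converges, to the law of some $(Y',X,X')$.

Almost surely, $(Y',X)$ and $(Y',X')$ lie in $\Gamma$ and $|X-X'|\ge\varepsilon$. The law of $Y'$ is at most $c^{-1}N(0,\Sigma)$, so it is absolutely continuous. But a monotone relation on $\mathbb R^d$ is multivalued only on a Lebesgue-null set (Alberti and Ambrosio, 1999, Theorem 2.2). This is a contradiction. ∎

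## B Proofs for Section 6

### B.1 A bound for the subroutine

We need a version of recursive regularization that permits bias and variance growing with the distance from the starting point.

**Lemma B.1.** *Let $G$ be continuous and monotone on $\mathbb R^d$ and $M$-Lipschitz on $\operatorname{dom}B$. Suppose that $G+B$ has a zero within distance $D$ of $a$. Put $\varsigma(z)=\nu+M|z-a|$ with $\nu\ge0$. Suppose that each call at $z\in\operatorname{dom}B$ satisfies, conditionally on the past,*
$$|\mathbb E\hat G(z)-G(z)|\le\varsigma(z)/\sqrt m,\qquad\mathbb E|\hat G(z)-G(z)|^2\le\varsigma(z)^2.$$
*If $m$ exceeds an absolute constant, the output $x^+$ of Algorithm 2 admits $v^+\in(G+B)(x^+)$ with*
$$\|v^+\|_{L^2}\le c\,(\nu+MD)\frac{\log^2m}{\sqrt m},$$
*where $c$ is an absolute constant.*

*Proof.* Let $G_j=G+\sum_{i=0}^j\lambda_i(\cdot-a_i)$, and let $x_j$ be the zero of $G_j+B$. Set $G_{-1}=G$ and let $x_{-1}$ be the given zero. For $0\le j\le J$, the map $G_j$ is $\lambda_j$-strongly monotone and $5M$-Lipschitz on $\operatorname{dom}B$.

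*One stage.* Consider a step $y\to y^+$ of stage $j$, and put $\Delta=y-x_j$. Since $x_j=J_{\gamma_jB}(x_j-\gamma_jG_j(x_j))$, conditionally on the past,
$$\mathbb E|y^+-x_j|^2\le(1-2\gamma_j\lambda_j+50\gamma_j^2M^2)|\Delta|^2+\frac{2\gamma_j|\Delta|\varsigma(y)}{\sqrt m}+2\gamma_j^2\varsigma(y)^2.$$
The middle term is at most $\frac12\gamma_j\lambda_j|\Delta|^2+2\gamma_j^2\varsigma(y)^2$. Also $\varsigma(y)^2\le2\varsigma(x_j)^2+2M^2|\Delta|^2$ and $\gamma_jM^2\le\lambda_j/\log m$. For large $m$, the right side is therefore at most $(1-\gamma_j\lambda_j)|\Delta|^2+8\gamma_j^2\varsigma(x_j)^2$. Iterating $m$ times gives
$$\mathbb E|a_{j+1}-x_j|^2\le\frac{\mathbb E|a_j-x_j|^2}m+\frac{8\log m}{m\lambda_j^2}\,\mathbb E\varsigma(x_j)^2.\tag{11}$$

*All stages.* The resolvent of $(G_{j-1}+B)/\lambda_j$ maps $a_j$ to $x_j$ and fixes $x_{j-1}$. By firm nonexpansiveness, both $|x_j-a_j|$ and $|x_j-x_{j-1}|$ are at most $|a_j-x_{j-1}|$.

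Set $d_j=\|a_j-x_{j-1}\|_{L^2}$ and $\delta=(\nu+MD)\log m/\sqrt m$. We claim that $\lambda_jd_j\le\delta$ for $0\le j\le J+1$. This holds for $j=0$. If it holds up to some $j\le J$, then
$$\|x_j-a_i\|_{L^2}\le\sum_{l=i}^jd_l\le2\delta/\lambda_i\qquad(0\le i\le j).\tag{12}$$
Taking $i=0$ gives $\|\varsigma(x_j)\|_{L^2}\le3(\nu+MD)$. Then (11) gives, for large $m$,
$$\lambda_{j+1}d_{j+1}\le\frac{2\delta}{\sqrt m}+\frac{17\delta}{\sqrt{\log m}}\le\delta,$$
which proves the claim.

*The output.* Write $a'=a_{J+1}$. The claim gives $M\|a'-x_J\|_{L^2}\le\delta$. By (12), the vector $v^\circ=-\sum_{i=0}^J\lambda_i(x_J-a_i)\in(G+B)(x_J)$ satisfies $\|v^\circ\|_{L^2}\le2(J+1)\delta$. Splitting the oracle errors into conditional means and martingale differences,
$$\|\bar g-G(a')\|_{L^2}\le2\|\varsigma(a')\|_{L^2}/\sqrt m\le\delta.$$
Since $x_J=J_{B/M}\big(x_J-(G(x_J)-v^\circ)/M\big)$, nonexpansiveness gives
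$$M|x^+-x_J|\le2M|a'-x_J|+|v^\circ|+|\bar g-G(a')|.$$
The vector $v^+=M(a'-x^+)-\bar g+G(x^+)$ belongs to $(G+B)(x^+)$, and $|v^+|\le2M|a'-x^+|+|\bar g-G(a')|$. Hence $\|v^+\|_{L^2}\le c(J+1)\delta$. Since $J=O(\log m)$, the lemma follows. ∎

### B.2 Proof of Theorem 6.1

Take $n$ large. Each run of Algorithm 2 makes $(J+2)m$ oracle calls. Steps 1 and 3 therefore use at most $n-n'=O(n/\log n)$ samples. Every deployed point lies in $\operatorname{dom}B$, on a segment between two of its points, or within distance $h\le1$ of it. In each case it lies in $\mathcal K$.

**Moments and readings.** While the decision is held fixed from time $k$,
$$\mathbb E[V^\alpha(w_{k+i})\mid\mathcal F_k]\le C+C\vartheta^iV^\alpha(w_k).$$
Each holding period has length at least $b$, and $C\vartheta^b\le1/2$. Induction over the periods gives $\sup_k\mathbb EV^\alpha(w_k)\le C$, uniformly in $n$.

For the analysis, modify $\mathrm{Read}(x)$ so that it returns $H(x)$ whenever $V(w)>n$ at its start. The moment bound still holds. The modified and original runs differ with probability at most $Cn^{1-\alpha}\to0$, so it suffices to treat the modified run. Since $\vartheta^b$ decays faster than every power of $n$, conditionally on the past,
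$$|\mathbb E\,\mathrm{Read}(x)-H(x)|\le1/n,\qquad\mathbb E|\mathrm{Read}(x)-H(x)|^2\le C.\tag{13}$$

**Step 1.** Apply Lemma B.1 with $G=H$, $M=\log n$ and constant $\nu$ and $D$. It gives an element of $T(a)$ of size $O_P(\log^5n/\sqrt n)$. By Assumption 6.2,
$$\Delta:=|a-z^*|=O_P(\epsilon_n),\qquad\epsilon_n=(\log^5n/\sqrt n)^{1/p}.$$

**Step 2.** Put $\chi=H(a)-g$. We claim that
$$\sqrt n\,\chi\overset d\to N\big(0,\Sigma_\infty(z^*)\big).\tag{14}$$
Hölder's inequality, applied to the measure $|P_a^k(w,\cdot)-\pi_a|$, shows that the mixing bound also holds with $(V^\alpha,\vartheta)$ replaced by $(V,\vartheta^{1/\alpha})$. Hence, for $f=H(a)-H(a,\cdot)$, the series $u=\sum_{k\ge0}P_a^kf$ solves the Poisson equation $u-P_au=f$, and $|u|+|P_au|\le CV$.

Up to two boundary terms that are bounded in $L^2$, $n'\chi$ is then the sum over Step 2 of the martingale differences $u(w_k)-P_au(w_{k-1})$. Their $\alpha$-th moments are bounded, so the Lindeberg condition holds. Their conditional covariances are $\Gamma(w_{k-1})$, where
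$$\Gamma=P_a(uu^\top)-(P_au)(P_au)^\top,\qquad|\Gamma|\le CV^2,\qquad\pi_a\Gamma=\Sigma_\infty(a).$$
Replacing $\Gamma$ by $\Gamma\mathbf 1\{V\le R\}$ changes both its time average and its $\pi_a$-mean by $O(R^{2-\alpha})$ in $L^1$. By the mixing bound, the time average of the truncated function differs from its $\pi_a$-mean by $O(R^2/\sqrt n)$ in $L^2$. Letting $n\to\infty$ and then $R\to\infty$ shows that the time average of $\Gamma$ is $\Sigma_\infty(a)+o_P(1)$. Since $a\overset P\to z^*$ and $n'/n\to1$, the martingale CLT gives (14).

**Step 3.** Condition on Steps 1 and 2, and set $G=H-\chi$. As $T$ is surjective, $G+B$ has a zero within distance $D=\Delta+\rho(|\chi|)=O_P(\epsilon_n)$ of $a$.

Let $c_j$ and $x^j$ be the weights and points used by $\mathrm{Probe}(z)$. Then $\sum_j|c_j|\le Ct/h$. If $t\ge h$, the weights are $(-1,0,\dots,0,1)$, so $\sum_jc_jH(x^j)=H(z)-H(a)$. If $t<h$, this identity holds for the polynomial $\Pi$, whose degree is at most $q$. Assumption 6.2 then gives
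$$\Big|\sum_jc_jH(x^j)-H(z)+H(a)\Big|\lesssim\frac th(h+\Delta)^s+(t+\Delta)^s+\Delta^s\lesssim\Delta^s+th^{s-1}.$$
Recall that $G(z)=g+H(z)-H(a)$ and $h^s=n^{-1/2}$. With (13), we get
$$|\mathbb E\,\mathrm{Probe}(z)-G(z)|\lesssim\Delta^s+\frac t{h\sqrt n},\qquad\|\mathrm{Probe}(z)-G(z)\|_{L^2}\lesssim\Delta^s+\frac th,$$
conditionally on the past. Thus Lemma B.1 applies with $\nu=C\sqrt m\,\Delta^s$ and $M=h^{-1}\log n$. It gives $v^+\in T(\hat z_n)-\chi$ whose conditional $L^2$ norm is at most
$$C\log^2m\Big(\Delta^s+\frac{D\log n}{h\sqrt m}\Big)=O_P\Big(\frac{\log^5n}{\sqrt n}\Big[\Big(\frac{\epsilon_n}h\Big)^s+\frac{\epsilon_n}h\Big]\Big).$$
Because $s>p$, the ratio $\epsilon_n/h$ decays polynomially. Hence $v^+=o_P(n^{-1/2})$. By (14), $v_n=v^++\chi\in T(\hat z_n)$ has the stated limit. The last assertion follows as in the proof of Corollary 5.1. ∎

### B.3 Proof of Theorem 6.2

**Construction.** Fix an integer $N\ge2^{12}$ with $\sqrt{\log N}\ge6K$. Put $\omega_0=1$ and
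$$N_j=\lceil N\omega_{j-1}^{1-p/s}\rceil\ge N,\qquad\omega_j=\frac{\omega_{j-1}}{4N_j}\ge\frac{\omega_{j-1}^{p/s}}{8N}.$$
Let $c_0=0$. Given $c_{j-1}$, divide $[c_{j-1}-\omega_{j-1}/4,\ c_{j-1}+\omega_{j-1}/4]$ into $N_j$ intervals of length $2\omega_j$. Choose one uniformly at random and let $c_j$ be its center. The intervals $I_j=(c_j-\omega_j,c_j+\omega_j)$ shrink to a point $\theta^*$, and $|\theta^*-c_j|\le\omega_j/4$.

Let $\psi$ be smooth, odd and nondecreasing, equal to $0$ on $[-\frac12,\frac12]$ and to $1$ on $[1,\infty)$. Define
$$\varphi(\theta)=\sum_{j\ge0}\omega_j^s\,\psi\Big(\frac{\theta-c_j}{\omega_j}\Big).$$
Take $F(\theta,\mu,w)=\theta w^{(1)}-\mu w^{(2)}$ on $[-1,1]^2$, so that $H(z,w)=w$, and let
$$P_z(w,\cdot)=N\big((\varphi(\theta),\mu),\ I_2\big).$$
The mean field is $H(z)=(\varphi(\theta),\mu)$.

**The assumptions hold.** The terms of $\varphi$ are nondecreasing. Their derivatives are uniformly bounded and have disjoint supports. Hence $H$ is monotone and Lipschitz. The chain mixes in one step, so Assumption 6.1 holds with $V(w)=1+|w|$ and $\Sigma_\infty\equiv I_2$.

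Put $t=|\theta-\theta^*|$. The $j$-th term vanishes when $t\le\omega_j/4$, so $|\varphi(\theta)|\le2(4t)^s$. The smoothness condition therefore holds, with $\Pi=(0,\mu)$ if $s>1$ and $\Pi=0$ if $s=1$.

Every nonzero term has the sign of $\theta-\theta^*$, so
$$|\varphi(\theta)|\ge\omega_j^s\qquad\text{for }\theta\notin I_j.\tag{15}$$
For $\theta\in[-1,1]\setminus\{\theta^*\}$, take the first $j$ with $\theta\notin I_j$. If $j\ge1$, then $t\le2\omega_{j-1}$, and (15) gives $|\varphi(\theta)|\ge(8N)^{-s}(t/2)^p$. The same bound holds if $j=0$, since $t\le2$.

Normal vectors to the square point outward, so every $v\in T(z)$ has $|v|\ge\max(|\varphi(\theta)|,|\mu|)$. It follows that $z^*=(\theta^*,0)$ is the unique zero and that $\rho(r)\le Cr^{1/p}$. From (15) we also obtain
$$\rho(r)\le2\omega_j\qquad\text{for }r<\omega_j^s.\tag{16}$$

**Information bound.** Let $n_j=\lfloor\omega_j^{-2s}\log N_j/16\rfloor$. Let $\mathbb P$ be the joint law of the centers and of the run with $n_j$ samples. Let $\mathbb Q$ be the corresponding law when the data are generated using only the terms of $\varphi$ with index less than $j$. The two conditional means differ by at most $2\omega_j^s$ at every decision. By the chain rule,
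$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le2n_j\omega_j^{2s}\le\tfrac18\log N_j.$$
Let $\mathcal A=\{|\hat\theta_{n_j}-c_j|<\sqrt{N_j}\,\omega_j\}$. Under $\mathbb Q$, the output is independent of $c_j$ given the earlier centers. The $N_j$ possible values of $c_j$ are spaced $2\omega_j$ apart, so $\mathbb Q(\mathcal A)\le2/\sqrt{N_j}$. The data-processing inequality gives
$$\mathbb P(\mathcal A)\log\frac{\sqrt{N_j}}2\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2.$$
Since $\log2\le\frac1{12}\log N_j$, we conclude that $\mathbb P(\mathcal A)\le\frac12$.

**A single bad problem.** Put $K_j=\sqrt{\log N_j}/6\ge K$. Since $n_j\ge\omega_j^{-2s}\log N_j/32$, we have $K_j/\sqrt{n_j}<\omega_j^s$. Outside $\mathcal A$, inequality (16) gives
$$|\hat z_{n_j}-z^*|\ge(\sqrt{N_j}-\tfrac14)\,\omega_j>2K_j\omega_j\ge K_j\,\rho(K_j/\sqrt{n_j}).$$
Let $f_j$ be the conditional probability of $\mathcal A^c$ given all the centers. Then $0\le f_j\le1$ and $\mathbb Ef_j\ge1/2$. By the reverse Fatou lemma, $\mathbb E\limsup_jf_j\ge1/2$. Some fixed sequence of centers therefore has $\limsup_jf_j\ge1/2$. As $K_j\ge K$ and $n_j\to\infty$, this proves the first assertion.

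If $s<p$, the definition of $N_j$ gives $\log(1/\omega_{j-1})\lesssim\log N_j$. Hence $\log n_j\lesssim\log N_j$ and $K_j\ge c\sqrt{\log n_j}$, which proves the second assertion. ∎
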